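\documentclass[12pt,a4paper]{article}
\usepackage{times,fullpage,amsthm,amsmath,amssymb}

\newcommand{\calV}{\mathcal{V}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\ee}{\mathrm{e}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}

\title{Order-Optimal Decoding Guarantees for LDPC Codes\\ of Superlogarithmic Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much random noise a low-density parity-check code is guaranteed to correct when nothing is assumed about its girth or expansion. Fix $d\geq3$ and $w$, and consider a family of binary codes of length $N$ with variable degrees at most $d$, check degrees at most $w$, and minimum distance $\omega(\log N)$. We prove that every such family can be decoded in deterministic polynomial time, with inverse polynomial word error probability, over the binary symmetric channel with crossover probability $p\leq c_d\,w^{-3/2}$. Here $c_d>0$ depends only on $d$, and the exponent $3/2$ is optimal. The best earlier guarantee that we know for all such families is of order $w^{-2}$, even for maximum-likelihood decoding.

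If, in addition, all variable degrees equal $d\leq w$ and the Tanner graph has no $4$-cycles, then the guarantee becomes $c\,w^{-d/(d-1)}$ for an absolute constant $c>0$. For $w>\ee^d$, this is within an absolute constant factor of the best threshold of any $(d,w)$-regular family.
\end{abstract}

\section{Introduction}\label{sec:intro}

Low-density parity-check (LDPC) codes were introduced by Gallager~\cite{Gal63}, together with an analysis of decoding that treats neighborhoods in the Tanner graph as trees. The same assumption underlies density evolution~\cite{RU01} and the local-optimality bounds for linear-programming (LP) decoding~\cite{KV06,ADS09}. Even and Halabi~\cite{EH12} reduced the local-optimality method to a union bound over paths, and so obtained inverse polynomial error bounds for a family of irregular codes. Their bounds need logarithmic girth, and they asked for bounds that go beyond the girth.

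Much less is known for an arbitrary Tanner graph. Let $d$ and $w$ bound the variable degrees and the check degrees, and suppose only that the minimum distance is superlogarithmic in the length $N$. Percolation arguments show that maximum-likelihood (ML) decoding has a positive threshold over the binary symmetric channel (BSC)~\cite{KP13,Got14}. At sufficiently low noise, minimum-weight decoding takes linear expected time~\cite{MWD26}. The best general threshold that we know is due to Dumer, Kovalev and Pryadko~\cite{DKP15}: ML-decoding succeeds if
\begin{equation}\label{eq:dkp}
2(w-1)\sqrt{p(1-p)}<1,
\end{equation}
that is, up to $p\approx1/(4w^2)$. (These results are stated for quantum codes and include classical codes.) Condition~\eqref{eq:dkp} cannot be relaxed for cycle codes of regular graphs~\cite{DZ97}, whose distance is at most logarithmic.

We prove that superlogarithmic distance forces a threshold of higher order, and we determine this order.
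\begin{enumerate}
\item[(A)] Fix $d\geq3$. Every family with superlogarithmic distance is decodable in polynomial time for $p\leq c_d\,w^{-3/2}$ (Theorem~\ref{thm:general} and Corollary~\ref{cor:families}). For every $w\geq21$, some family with linear distance is not decodable by any means for $p>(\ee/w)^{3/2}$.
\item[(B)] If, moreover, all variable degrees equal $d\leq w$ and there are no $4$-cycles, then the family is decodable in polynomial time for $p\leq10^{-12}w^{-d/(d-1)}$ (Theorem~\ref{thm:regular}). For $w>\ee^d$, no $(d,w)$-regular family is decodable for $p>(\ee/w)^{d/(d-1)}$.
\end{enumerate}
The two negative statements follow from Gallager's entropy bound, and the exponent $d/(d-1)$ is familiar from the analysis of random codes (see, e.g.,~\cite{ZP12}). The contribution of this paper is the two positive statements, which hold for every graph that meets the assumptions.

To see where $3/2$ comes from, consider two error patterns with the same syndrome. Color a bit red if it belongs only to the first, and blue if it belongs only to the second. An alternating path has about $w^2$ choices per red bit, which gives the condition $w^2p\ll1$. If each blue bit on the path has a third red neighbor, then there are about $w^3$ choices per two red bits, which gives $w^3p^2\ll1$. In an arbitrary graph the third neighbors may be missing or may coincide. We show that the minimum distance then makes the path cheaper to describe, by just the amount that is needed.

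\medskip\noindent The proof has the following steps.
\begin{enumerate}
\item Define a family of small sets of bits, called obstructions. An error pattern is \emph{locally-typical} if it contains none of them.
\item Decode by enforcing local consistency among partial error patterns that contain no obstruction.
\item Prove that two competing patterns yield either a large set with a small boundary, or a system of well separated paths.
\item Prove that in both cases one of the two patterns contains an obstruction. Here we average over the two colors and over the two directions of each path.
\item Bound the probability that the channel produces an obstruction.
\end{enumerate}
Several tools are borrowed. Step~2 is the local-consistency procedure from constraint satisfaction~\cite{FV98}, restricted to connected sets. Step~3 starts with the usual depth-first search argument for long paths (see, e.g.,~\cite{BKS12}). Step~4 treats a column of the parity-check matrix as an edge between two of its parts, as in~\cite{NV08,Fei08}. Our pairing of bits at the checks plays the role of the Eulerian tours in~\cite{EH12}.

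The results concern the order of the threshold. The constants are small (we obtain $c_d=2^{-O(d^2)}$), so they improve on~\eqref{eq:dkp} only for large $w$. The exponent of the running time depends on $d$ and $w$. Our decoder is not the LP decoder, and we claim no bounds for LP-decoding.

\paragraph{Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:cert} carries out steps 1--4, and Section~\ref{sec:bounds} carries out step~5. Section~\ref{sec:discussion} shows that the exponents are optimal and discusses the assumptions. Open questions appear in Section~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Tanner graphs.}
Let $G=(\calV\cup\calJ,E)$ be a bipartite graph with $N$ \emph{variables} $\calV$ and a set of \emph{checks} $\calJ$, and let $\calN(\cdot)$ denote neighborhoods in $G$. Variables have degree at most $d$, and checks have degree between $1$ and $w$, where $d\geq3$ and $w\geq2$. We identify a binary word with its support. The \emph{syndrome} of a word lists its parities on the sets $\calN(C)$, $C\in\calJ$. The code consists of the words with zero syndrome, and $\dmin$ is its minimum distance.

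The checks of each variable are numbered, and these numbers are called \emph{ports}. Two variables are \emph{adjacent} if they share a check, and two checks are adjacent if they share a variable. Connected sets of variables or of checks are defined accordingly. By traversing a spanning tree, one sees that a given node lies in at most $(dw+1)^{2t}$ connected sets of size at most $t$. A \emph{walk} is a sequence of variables in which consecutive terms share a check, with repetitions allowed. Each step of a walk has at most $dw$ choices.

\paragraph{Noise and thresholds.}
The received word is the sum of a codeword and a random \emph{error pattern} $e\subseteq\calV$, so the receiver knows the syndrome $s$ of $e$. The noise has \emph{rate at most $p$} if $\Pr\{S\subseteq e\}\leq p^{|S|}$ for every $S\subseteq\calV$. The BSC with crossover probability at most $p$ is an example. In a \emph{family} of codes, $N\to\infty$ while $d$ and $w$ are fixed. Its \emph{threshold} is the supremum of the values $p\leq1/2$ for which the word error probability of ML-decoding over the BSC tends to zero.

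\paragraph{Parameters.}
Throughout Sections~\ref{sec:cert} and~\ref{sec:bounds}, $k\geq\max\{2,\log_2N\}$ is an integer, and
\[
\Lambda\triangleq\lceil\log_2(dw)\rceil\geq3,\qquad h\triangleq2k\Lambda d^{\Lambda+3},\qquad M\triangleq3h\,d^{\Lambda+2}.
\]
For fixed $d$ and $w$, both $h$ and $M$ are $O(k)$. We assume that
\begin{equation}\label{eq:distance}
\dmin>4h.
\end{equation}
In particular, no variable is isolated.

\section{A Local Combinatorial Certificate for the Error Pattern}\label{sec:cert}

In this section we define local-typicality and prove that a locally-typical error pattern can be recovered from its syndrome. No probability is involved.

\begin{definition}[views]
A \emph{view} for a syndrome $s$ is a pair $(U,x)$, where $U$ is a nonempty connected set of at most $M$ checks, and $x\in\{0,1\}^{\calN(U)}$ has parity $s_C$ on every $C\in U$. A set $\calF$ of views is \emph{closed} if every $(U,x)\in\calF$ satisfies:
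\begin{enumerate}
\item its restriction to every nonempty connected subset of $U$ is in $\calF$;
\item if $|U|<M$ and $C$ is a check adjacent to $U$, then some extension of it to $U\cup\{C\}$ is in $\calF$.
\end{enumerate}
\end{definition}

\begin{definition}[difference graph]
Let $e$ have syndrome $s$, and let $(U,x)$ be a view for $s$. The vertices of the \emph{difference graph} are the variables $v\in\calN(U)$ with $x_v\neq e_v$. A vertex is \emph{red} if $e_v=1$ and \emph{blue} if $x_v=1$. Each check $C\in U$ has an even number of vertices as neighbors. We pair them in increasing order of their indices, and join each pair by an edge labeled $C$. A vertex is \emph{complete} if all its checks belong to $U$.
\end{definition}

The difference graph is a loopless multigraph of maximum degree at most $d$. Distances below refer to this graph. At most $|Y|d^{r+1}$ vertices lie within distance $r$ of a set $Y$. We use three immediate facts.
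\begin{enumerate}
\item[(F1)] Extending a view only adds vertices and edges. A vertex has at most one edge for each of its checks. A complete vertex has exactly one, and receives no further edges.
\item[(F2)] In a closed set of views, we may extend a view so as to complete any given vertex, provided that at most $M$ checks are used. By doing so layer after layer, we may complete all vertices within distance $r$ of a set. This ball is then the same in every extension.
\item[(F3)] If $Q$ is a set of complete vertices, then every check with an odd number of neighbors in $Q$ labels an edge that leaves $Q$. By~\eqref{eq:distance}, such an edge exists if $1\leq|Q|\leq4h$.
\end{enumerate}

\begin{definition}[local-typicality]
Let $\calB$ be a family of subsets of $\calV$, called \emph{obstructions}. A word or a view is \emph{locally-typical} if its support contains no obstruction. The family $\calB$ is \emph{unavoidable} if the following holds for every word $e$ and every closed set $\calF$ of views for its syndrome. If some view in $\calF$ disagrees with $e$, then the difference graph of some view in $\calF$ contains an obstruction whose vertices all have the same color.
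\end{definition}

\subsection{Local-Typicality Implies Successful Decoding}

\begin{theorem}[local-typicality is sufficient for decoding]\label{thm:decoder}
Given an unavoidable family $\calB$, a deterministic algorithm recovers every locally-typical error pattern from its syndrome. For fixed $d$ and $w$, its running time is polynomial in $2^k$ and $|\calB|$.
\end{theorem}

\begin{proof}
There are at most $dN(dw+1)^{2M}2^{wM}=2^{O(k)}$ views. List the locally-typical ones, and repeatedly delete a view that violates one of the two closure conditions. The remaining set $\calF$ is closed.

Suppose that $e$ is locally-typical. Its restrictions form a closed set of locally-typical views, so none of them is ever deleted. If some view in $\calF$ disagreed with $e$, then some view $(U,x)\in\calF$ would yield an obstruction of one color. A red obstruction is contained in $e$ and a blue one is contained in $x$, and both are impossible. Hence $\calF$ consists of the restrictions of $e$, and the algorithm reads $e$ from them.
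\end{proof}

It remains to construct unavoidable families that the noise is unlikely to hit. Both of our constructions use the following terms.

Let $R$ be a simple path of complete vertices. A \emph{leg} of $R$ is a vertex outside $R$ that has a neighbor on $R$. It is \emph{private} if it has exactly one such neighbor, and \emph{shared} otherwise. A \emph{path system} consists of two complete vertices called \emph{roots}, which may be equal, and simple paths $R_1,\ldots,R_m$ of complete vertices. Each path has a distinguished end, its \emph{head}. Let $Y_i$ consist of the roots and the vertices of $R_1,\ldots,R_{i-1}$. We require that all of $R_i$ is at distance at least $3$ from $Y_i$, and that its head is at distance exactly $3$. Consequently, the $m$ sets formed by a path together with its legs are pairwise disjoint.

We record how the paths hang on each other as follows. Suppose that they have $\ell$ vertices in total. Give the roots the \emph{positions} $1,2$, and give the vertices of the paths, path after path, the positions $3,\ldots,\ell+2$. An \emph{attachment sequence} is a sequence of positions $a_1\leq\cdots\leq a_m$ in which $a_i$ precedes the positions of the $i$th path. For given path lengths, the number of attachment sequences is at most
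\begin{equation}\label{eq:attach}
\binom{\ell+m}{m}\leq4^\ell.
\end{equation}
In a path system, attach each $R_i$ to a vertex of $Y_i$ at distance $3$ from its head. Now relist the paths: start with the roots, scan the list of vertices, and append the paths attached to the scanned vertex. In this order the attachments form an attachment sequence.

\subsection{Obstructions for Graphs Without 4-Cycles}\label{subsec:regular}

In this subsection all variables have degree exactly $d$, where $3\leq d\leq w$, and $G$ has no $4$-cycles. Thus two checks have at most one common variable, and difference graphs have no parallel edges. Let
\[
p_1\triangleq10^{-12}w^{-d/(d-1)},\qquad\eta\triangleq1/5184,\qquad\ell\triangleq k\Lambda.
\]

\begin{definition}[flag patterns]
A \emph{flag pattern} consists of an attachment sequence for $k$ paths with $\Lambda$ positions each, a set of \emph{marked} path positions, and a flag in $\{0,1,2\}$ for each pair of a path position and a port. Let $f_0$ be the number of marked positions, and let $f_1,f_2$ be the numbers of flags equal to $1,2$. The pattern is \emph{light} if
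\begin{equation}\label{eq:light1}
p_1^{f_0}\,(wp_1)^{f_1}\,(2dp_1)^{f_2}\leq\big(\eta^{(d-1)/2}/w\big)^{\ell}.
\end{equation}
A \emph{realization} assigns a variable $u_i$ to every position $i$, so that each path is a walk whose first term is reached in three steps from the variable at its attachment position. It selects the variables at the marked positions. For each nonzero flag at position $i$ and port $j$, it also selects a neighbor of the $j$th check $C$ of $u_i$. If the flag is $2$, this variable must also be a neighbor of a check $C'\neq C$ of $u_{i+1}$ or $u_{i+2}$.

The family $\calB_1$ consists of the sets selected by those realizations of light patterns in which the $f_0+f_1+f_2$ selected variables are distinct.
\end{definition}

\begin{theorem}\label{thm:unavoid1}
The family $\calB_1$ is unavoidable.
\end{theorem}

\begin{proof}
Take a view that disagrees with $e$ at a variable $v$, and restrict it to one check of $v$. Let $v$ serve as both roots, and let $Y=\{v\}$. Repeat the following $k$ times. Complete all vertices within distance $\Lambda+2$ of $Y$. There are at most $(1+k\Lambda)d^{\Lambda+3}\leq h$ of them, so at most $dh\leq M$ checks are used. By~(F3) an edge leaves this ball, so some vertex is at distance exactly $\Lambda+2$ from $Y$. Take a shortest path from $Y$ to it. Its last $\Lambda$ vertices form the next path $R$ of a path system, and we add them to $Y$.

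The distance from the previous set $Y$ increases by one at each step of $R$. Hence $R$ has no chords, and the neighbors of a leg lie among three consecutive vertices of $R$. Let $n_1$ and $n_2$ be the total numbers of private and shared legs. Every path vertex has at least $d-2$ edges to legs, so
\begin{equation}\label{eq:legs}
n_1+3n_2\geq(d-2)\ell.
\end{equation}

For each of the two colors, define a flag pattern as follows. Mark the path vertices of that color. For each leg of that color, flag the port that leads to it from its first neighbor on the path, with $1$ if the leg is private and $2$ if it is shared. This pattern has a realization that selects exactly the path vertices and legs of that color. It suffices to prove that one of the two patterns is light.

Let $\theta\triangleq w^{-1/(d-1)}$, so that $p_1=10^{-12}\theta^d$. Then $p_1\leq\eta\theta^d$ and $wp_1\leq\eta\theta$. Since $w\geq d$, we have $d\theta^{d-3}\leq d^{2/(d-1)}\leq3$, and hence $2dp_1\leq6\cdot10^{-12}\theta^3\leq(\eta\theta)^3$. By~\eqref{eq:legs}, the product of the left-hand sides of~\eqref{eq:light1} for the two patterns is
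\[
p_1^{\ell}(wp_1)^{n_1}(2dp_1)^{n_2}\leq(\eta\theta^d)^\ell(\eta\theta)^{(d-2)\ell}=\big(\eta^{d-1}/w^2\big)^{\ell}.
\]
Therefore one of them satisfies~\eqref{eq:light1}.
\end{proof}

\subsection{Obstructions for Arbitrary Graphs}\label{subsec:general}

We now assume only the degree bounds and~\eqref{eq:distance}. A path may have few legs or none at all. The next lemma compensates for this. However the checks of a variable are split in two, one of the two parts almost determines the variable.

\begin{lemma}[short lists]\label{lemma:lists}
One can compute, in time polynomial in $N$, lists $L(A)\subseteq\calV$ of size at most $2^{d+1}$, indexed by sets of checks, such that
\[
v\in L(A)\cup L(\calN(v)\setminus A)\qquad\text{for all }v\in\calV\text{ and }A\subseteq\calN(v).
\]
\end{lemma}

\begin{proof}
Number the subsets of each $\calN(v)$. For $t\leq2^d$, define a multigraph $\Gamma_t$ whose vertices are sets of checks. A variable $v$ whose $t$th subset is $A$ contributes one edge, between $A$ and $\calN(v)\setminus A$. There are no loops, because $\calN(v)\neq\emptyset$.

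The syndrome of $\{v\}$ is the sum of the indicator vectors of the two ends of its edge. So the variables on a cycle of $\Gamma_t$ form a nonzero codeword. A multigraph with at most $N$ edges and minimum degree at least $3$ has a cycle of length at most $2\log_2N+2<\dmin$. Hence every nonempty subgraph of $\Gamma_t$ has a vertex of degree at most $2$. Repeatedly delete such a vertex $A$, and put the variables of its remaining edges in $L(A)$. Each $t$ adds at most two variables to each list.
\end{proof}

\begin{definition}[shapes]
A \emph{shape} is a loopless multigraph with a distinguished simple path $v_1,\ldots,v_\ell$, its \emph{spine}, such that every edge has an end on the spine. Every other vertex is a leg of the spine. The edge ends at each vertex carry distinct ports from $\{1,\ldots,d\}$. Shapes that differ only in the names of their legs are identified. The \emph{size} of a shape is its number of vertices.

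A pair $(i,j)$ with $j\geq i+3$ is a \emph{contact} if $v_i$ and $v_j$ are joined by an edge or have a common leg. A shape is \emph{tame} if it has no two contacts $(i,j)$ and $(i',j')$ with $i<i'$ and $j+3<j'$.
\end{definition}

A simple path of complete vertices, together with all the edges that touch it and their ports, has a shape. A plan is a recipe for describing such a path one variable at a time.

\begin{definition}[plans]
A \emph{plan} for a shape declares each leg to be \emph{early}, \emph{late} or \emph{omitted}, where only shared legs may be early. It also chooses a direction. In the \emph{forward} direction, we list the spine in order and insert each early leg right after its first neighbor on the spine. In the \emph{backward} direction, we reverse this list. In both cases the late legs are appended at the end. The first listed vertex, which is an end of the spine, is the \emph{head}. The plan declares each other listed vertex to be \emph{paid} or \emph{free}, and it \emph{marks} some of the listed vertices.

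A \emph{realization} of the plan is a map $\varphi$ from the listed vertices to $\calV$ that satisfies the following for every listed $v$ other than the head. Each edge from $v$ to an earlier vertex $u$ specifies a check of $\varphi(u)$, through its port at $u$. Let $A(v)$ be the set of these checks. Then $A(v)\subseteq\calN(\varphi(v))$, and if $v$ is free then $\varphi(v)\in L(A(v))$.
\end{definition}

The order among consecutive legs is immaterial, because legs are not joined to each other. Every listed vertex except the head has an earlier neighbor. For early legs this holds in both directions, since they are shared. So, given the earlier images, a paid vertex has at most $w$ possible images and a free vertex has at most $2^{d+1}$.

\begin{lemma}[three halves]\label{lemma:threehalves}
Let $R$ be a simple path of complete vertices whose shape has size $n$. There are two plans, both realized by the identity map, such that the first marks exactly the red vertices of the shape, the second marks exactly the blue ones, and their numbers of paid vertices sum to at most $\frac32n$.
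\end{lemma}

\begin{proof}
Let $R$ have $\ell$ vertices, $n_1$ private legs and $n_2$ shared legs. We give two pairs of plans. In each pair, the plan for a color marks the vertices of that color.

In the first pair, the direction is forward and no vertex is free. The legs of the given color are late, and the other legs are omitted. The total number of paid vertices is at most
\begin{equation}\label{eq:pair1}
2\ell+n_1+n_2.
\end{equation}

In the second pair, all shared legs are early and paid. The private legs of the given color are late and paid, and the other private legs are omitted. Consider a spine vertex $v$ with no private leg; there are at least $\ell-n_1$ of them. Each edge of $v$ leads to an earlier vertex in exactly one of the two directions. Since $v$ is complete, the sets $A(v)$ for the two directions partition $\calN(v)$, where $A(v)=\emptyset$ if $v$ is the head. By Lemma~\ref{lemma:lists}, $v\in L(A(v))$ in at least one direction. Hence, in one of the directions, at least $(\ell-n_1)/2$ spine vertices need not be paid. Use this direction for both colors. The total number of paid vertices is at most
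\begin{equation}\label{eq:pair2}
2\Big(\ell-\frac{\ell-n_1}{2}+n_2\Big)+n_1=\ell+2n_1+2n_2.
\end{equation}
The sum of~\eqref{eq:pair1} and~\eqref{eq:pair2} is $3n$, so one of the two pairs has the required property.
\end{proof}

Let $p_2\triangleq c_d\,w^{-3/2}$, where $c_d\in(0,1)$ is chosen in Section~\ref{sec:bounds}.

\begin{definition}[templates and pockets]
A \emph{template} consists of a sequence of tame shapes whose spines have at least $\Lambda$ vertices each, a plan for each shape, and an attachment sequence for the spines. Its \emph{size} $n$ is the sum of the sizes of the shapes. A template with $\mu$ marked and $\pi$ paid vertices is \emph{light} if
\begin{equation}\label{eq:light2}
k\leq n\leq2(d+1)h\qquad\text{and}\qquad p_2^{\mu}\,w^{\pi}\leq c_d^{\,n/2}.
\end{equation}
A \emph{realization} assigns variables to the two roots and realizes every plan, so that the image of each head is reached by a walk of three steps from the image of its attachment position.

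A \emph{pocket} is a set $Q$ of $2h$ variables for which there is a walk $P$ with $h$ terms such that $Q\cup P$ is connected, and every check with an odd number of neighbors in $Q$ has a neighbor in $P$.

The family $\calB_2$ consists of: (1)~the images of the marked vertices under those realizations of light templates in which these images are distinct, and (2)~the $h$-element subsets of pockets.
\end{definition}

Lemma~\ref{lemma:threehalves} does not let us choose the direction of a path. We therefore need paths that can be attached at both ends, and the shortest paths of Section~\ref{subsec:regular} are not sufficient.

\begin{theorem}\label{thm:unavoid2}
The family $\calB_2$ is unavoidable.
\end{theorem}

\begin{proof}
Take a view in $\calF$ that disagrees with $e$ at a variable, and restrict it to one check of this variable.

\emph{Step 1: a pocket or a long path.} Run a depth-first search from this vertex, and complete each vertex when it is pushed on the stack. Let $Q$ be the set of popped vertices. Every edge that leaves $Q$ ends on the stack. Stop when $|Q|=2h$ or when the stack has $h$ vertices. At most $3hd\leq M$ checks are used, and by~(F3) the stack does not become empty.

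If $|Q|=2h$, then $Q$ is a pocket by~(F3); the walk is the stack, padded by repetitions. At least $h$ vertices of $Q$ have the same color, and we are done. Otherwise the stack is a simple path $P$ of $h$ complete vertices. Restrict the view to the checks of these vertices.

\emph{Step 2: tame paths attached at both ends.} Let the two ends of $P$ be the roots, and let $Y$ initially consist of them. We add paths to $Y$ one at a time, until they have at least $k$ vertices in total. Each path will have at most $h$ vertices, so $|Y|\leq2h$ throughout. Every check that we keep is a neighbor of a vertex of $P$, or of a vertex within distance $\Lambda$ of $Y$ (counting the path under construction as part of $Y$). So at most $d(h+2hd^{\Lambda+1})\leq M$ checks are used.

To find the next path, complete all vertices within distance $\Lambda$ of $Y$. At this point $|Y|\leq k+1$, so there are fewer than $h$ such vertices. Choose $v^*\in P$ at distance greater than $\Lambda$ from $Y$. Let $W$ be the set of vertices within distance $2$ of $Y$. By~(F2), the set $W$ and this lower bound on the distance of $v^*$ are unchanged in every extension.

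A \emph{candidate} is a view in $\calF$ that extends the current view, together with a simple path of complete vertices that contains $v^*$, avoids $W$, and has both ends joined to $W$ by edges. The maximal subpath of $P$ that contains $v^*$ and avoids $W$ gives a candidate. Choose a candidate whose path $R=(v_1,\ldots,v_\ell)$ is shortest; then $\ell\leq h$. Restrict its view to the checks of the current view and the checks of $R$, and then complete the legs of $R$. This is the new current view.

Write $v^*=v_a$. All of $R$ is at distance at least $3$ from $Y$, and both ends are at distance exactly $3$. Hence $1<a<\ell$ and $\ell\geq2\Lambda-3\geq\Lambda$. We prove that the shape of $R$ is tame.
\begin{enumerate}
\item[(i)] Only $v_1$ and $v_\ell$ have neighbors in $W$. Otherwise, cutting $R$ at such a vertex and keeping the side of $v^*$ gives a shorter candidate. So every contact other than $(1,\ell)$ has a \emph{link}, which is either an edge or a common leg outside $W$.
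\item[(ii)] Every contact $(i,j)$ satisfies $i<a<j$. This is clear for $(1,\ell)$. For any other contact, replacing $v_{i+1},\ldots,v_{j-1}$ by the link removes at least two vertices and adds at most one. The result is a shorter candidate unless $v^*$ was removed.
\item[(iii)] Suppose that $(i,j)$ and $(i',j')$ are contacts with $i<i'$ and $j+3<j'$. Neither of them is $(1,\ell)$, and $i<i'<a<j<j'$ by~(ii). Their links are not the same leg, for then $(j,j')$ would be a contact that violates~(ii). Hence the two links give a simple path
\[
v_1,\ldots,v_i,\ [\text{link}],\ v_j,v_{j-1},\ldots,v_{i'},\ [\text{link}],\ v_{j'},\ldots,v_\ell.
\]
It contains $v^*$, omits at least three vertices of $R$, and adds at most two. This contradicts the choice of $R$.
\end{enumerate}
We add the vertices of $R$ to $Y$ and continue.

\emph{Step 3: an obstruction of one color.} The shapes of the paths have total size $n$ with $k\leq n\leq2(d+1)h$. Apply Lemma~\ref{lemma:threehalves} to each path. Either end of a path may serve as its head in a path system. So, for each color, we obtain a template and a realization whose marked vertices are distinct and are exactly the vertices of that color in the shapes. The two templates together have $n$ marked vertices and at most $\frac32n$ paid vertices. The product of their two values of $p_2^\mu w^\pi$ is therefore at most $p_2^nw^{3n/2}=c_d^n$, and one of them is light.
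\end{proof}

\section{Probabilistic Analysis of Path-Based Local-Typicality}\label{sec:bounds}

By Theorem~\ref{thm:decoder}, if $\calB$ is unavoidable and the noise has rate at most $p$, then
\begin{equation}\label{eq:union}
\Pr\{\text{decoding fails}\}\leq\Pr\{e\text{ contains an obstruction}\}\leq\sum_{S\in\calB}p^{|S|}.
\end{equation}
We bound this sum for $\calB_1$ and then for $\calB_2$. Each count below is an explicit enumeration with $N^{O(1)}2^{O(k)}=2^{O(k)}$ steps, for fixed $d$ and $w$. So both families can be constructed in time $2^{O(k)}$. In the two theorems that follow, $K=K(d,w)$ is chosen so that $K\geq4h/k$ and the total running time is at most $K^k$. The assumption $\dmin>Kk$ then implies~\eqref{eq:distance}.

\begin{theorem}\label{thm:regular}
For all $3\leq d\leq w$ there is a constant $K$ with the following property. Let $G$ have no $4$-cycles, variable degrees exactly $d$, and check degrees at most $w$. Let $k\geq\max\{2,\log_2N\}$ be an integer with $\dmin>Kk$. Then a deterministic decoder with running time at most $K^k$ fails with probability at most $N^22^{-k}$ under noise of rate at most $10^{-12}w^{-d/(d-1)}$.
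\end{theorem}

\begin{proof}
Recall that $\ell=k\Lambda$. By~\eqref{eq:attach}, there are at most $(4\cdot2\cdot3^d)^\ell$ flag patterns. In a realization, the roots have $N^2$ choices. The walks have at most $(dw)^{\ell+2k}\leq(4dw)^\ell$ choices, because $dw\leq2^\Lambda$. A flag $1$ has at most $w$ choices. A flag $2$ has at most $2d$ choices, because the checks $C$ and $C'$ determine the selected variable. By~\eqref{eq:light1},
\[
\sum_{S\in\calB_1}p_1^{|S|}\leq N^2\big(32\,d\,3^d\,\eta^{(d-1)/2}\big)^\ell.
\]
For $d\geq3$ we have $32\,d\,3^d\leq2592^{(d-1)/2}$, and $2592\eta=\frac12$. So the sum is at most $N^22^{-\ell}\leq N^22^{-k}$. Now apply Theorem~\ref{thm:unavoid1} and~\eqref{eq:union}.
\end{proof}

For arbitrary graphs we first count shapes. Without tameness their number would be superexponential in the length of the spine.

\begin{lemma}\label{lemma:count}
There is a constant $T=2^{O(d^2)}$, depending only on $d$, such that there are at most $T^n$ templates of size $n$.
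\end{lemma}

\begin{proof}
Consider a tame shape with $\ell$ spine vertices. Each index lies in at most $d^2$ contacts, so there are at most $d^2\ell$ contacts. List them as $(i_1,j_1),(i_2,j_2),\ldots$ by increasing $i$, breaking ties by decreasing $j$. By tameness, $j_{t+1}\leq j_t+3$. Thus $i_t+t$ is a strictly increasing sequence in $[1,\ell+d^2\ell]$, and $j_t-4t$ is a strictly decreasing sequence in $(-4d^2\ell,\ell]$. Each is determined by its set of values. Hence there are at most $2^{(2+5d^2)\ell}$ possible sets of contacts.

Fix the contacts, and name each leg by the first pair (spine index, port) that leads to it. An edge at $v_i$ leads to a spine vertex, or to a leg named through a spine vertex. In both cases the index of that spine vertex is within $2$ of $i$ or forms a contact with $i$. So each port of $v_i$ has at most $1+d(d+1)(d^2+5)$ possibilities, including the port at the other end. It follows that there are at most $T_0^\ell$ tame shapes, where $T_0=2^{O(d^2)}$.

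A template of size $n$ has at most $2^n$ choices for its sequence of spine lengths, $T_0^n$ for its shapes, $24^n$ for its plans, and $4^n$ for its attachment sequence. Take $T=192\,T_0$.
\end{proof}

\begin{theorem}\label{thm:general}
For every $d\geq3$ there is $c_d>0$ such that, for every $w\geq2$, there is a constant $K$ with the following property. Let $G$ have variable degrees at most $d$ and check degrees at most $w$. Let $k\geq\max\{2,\log_2N\}$ be an integer with $\dmin>Kk$. Then a deterministic decoder with running time at most $K^k$ fails with probability at most $N^22^{-k}$ under noise of rate at most $c_d\,w^{-3/2}$.
\end{theorem}

\begin{proof}
Let $c_d\triangleq(2^{d+6}T)^{-2}$. A template of size $n$ has $m\leq n/\Lambda$ shapes, so $(dw)^{3m}\leq8^n$. If it has $\pi$ paid vertices, then its number of realizations is at most
\[
N^2(dw)^{3m}\,w^\pi\,2^{(d+1)n}\leq N^2\,2^{(d+4)n}w^\pi.
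\]
By Lemma~\ref{lemma:count} and~\eqref{eq:light2}, the templates contribute to $\sum_{S\in\calB_2}p_2^{|S|}$ at most
\[
N^2\sum_{n\geq k}\big(2^{d+4}\,T\sqrt{c_d}\big)^n=N^2\sum_{n\geq k}4^{-n}\leq\tfrac12N^22^{-k}.
\]

The syndrome of a pocket is supported on the checks of a walk with $h$ terms. So it has at most $N(dw)^h2^{dh}$ possible values. Two pockets with the same syndrome differ by a codeword of weight at most $4h$, and hence they are equal. Since $wp_2\leq c_d\leq1/(8d\,2^d)$, the subsets of pockets contribute at most
\[
N(dw)^h\,2^{dh}\,4^h\,p_2^h\leq N2^{-h}\leq\tfrac12N^22^{-k}.
\]
Now apply Theorem~\ref{thm:unavoid2} and~\eqref{eq:union}.
\end{proof}

\begin{corollary}\label{cor:families}
Consider a family with $\dmin=\omega(\log N)$ whose graphs are as in Theorem~\ref{thm:regular} or Theorem~\ref{thm:general}, and a BSC whose crossover probability is at most the rate in that theorem.
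\begin{enumerate}
\item For every $\epsilon>0$, a deterministic polynomial-time decoder has word error probability at most $N^{-\epsilon}$ for all sufficiently large $N$.
\item The word error probability of ML-decoding is $2^{-\Omega(\dmin)}$, where the implied constant depends on $d$ and $w$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, take $k=\lceil(2+\epsilon)\log_2N\rceil$. For the second, take $k=\lfloor(\dmin-1)/K\rfloor$, and recall that ML-decoding minimizes the word error probability for a uniformly random codeword.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Optimality of the Exponents}

A Tanner graph is \emph{$(d,w)$-regular} if all variable degrees equal $d$ and all check degrees equal $w$. The following is a form of Gallager's entropy bound~\cite{Gal63}. We include its short proof.

\begin{proposition}\label{prop:converse}
Let $d\geq3$ and $w>\ee^d$. Every $(d,w)$-regular family has threshold at most $(\ee/w)^{d/(d-1)}$.
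\end{proposition}

\begin{proof}
The assumption gives $(\ee/w)^{d/(d-1)}<1/w$. A noisier BSC can be simulated by adding noise, so it suffices to treat $(\ee/w)^{d/(d-1)}<p\leq1/w$. Each of the $dN/w$ syndrome bits equals $1$ with probability at most $wp$. In nats, the entropy of a bit with mean $t$ lies between $t\ln(1/t)$ and $t\ln(\ee/t)$, and the latter function increases on $(0,1]$. Therefore
\[
H(e\mid s)=H(e)-H(s)\geq Np\ln\frac1p-dNp\ln\frac{\ee}{wp}=Np\ln\big(p^{d-1}(w/\ee)^d\big)=\Omega(N).
\]
For a uniformly random codeword, this is also its entropy given the received word. By Fano's inequality, the word error probability is bounded away from zero.
\end{proof}

For every $w>3$, there is a $(3,w)$-regular family whose minimum distance is linear in $N$~\cite{Gal63}. Together with Corollary~\ref{cor:families} and Proposition~\ref{prop:converse}, this gives the following.

\begin{corollary}
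Let $d\geq3$.
\begin{enumerate}
\item For $w\geq21$, the infimum of the thresholds of all families with variable degrees at most $d$, check degrees at most $w$, and $\dmin=\omega(\log N)$ lies between $c_d\,w^{-3/2}$ and $4.5\,w^{-3/2}$.
\item For $w>\ee^d$, the threshold of every $(d,w)$-regular family with no $4$-cycles and $\dmin=\omega(\log N)$ lies between $10^{-12}w^{-d/(d-1)}$ and $4.5\,w^{-d/(d-1)}$.
\end{enumerate}
\end{corollary}

\subsection{The Role of the Assumptions}

The condition $\dmin=\omega(\log N)$ cannot be replaced by $\dmin=\Omega(\log N)$ in statement~(A). Cycle codes of $w$-regular graphs with logarithmic girth have variable degree $2$ and logarithmic distance. Their threshold $p$ satisfies $2(w-1)\sqrt{p(1-p)}\leq1$~\cite{DZ97}, so it is $O(w^{-2})$.

The exclusion of $4$-cycles cannot be dropped in statement~(B). Writing every check of a $(3,w)$-regular code twice gives a $(6,w)$-regular graph for the same code. Its threshold is $O(w^{-3/2})$, which is of smaller order than $w^{-6/5}$.

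\subsection{Comparison with Local-Optimality}

Local-optimality~\cite{KV06,ADS09,EH12} compares the transmitted word with every competitor. Local-typicality compares it only with competitors that also look like channel noise. This is why our proofs may choose the better of the two colors, and why they need only one suitable piece of a codeword, with no decomposition of the whole codeword into deviations. In return the certificate says less. By Theorem~\ref{thm:decoder}, a syndrome has at most one locally-typical error pattern, but we have not shown that this pattern always has minimum weight.

\section{Conclusions}\label{sec:conclusions}

For bounded variable degree, superlogarithmic distance alone guarantees a BSC threshold of order $w^{-3/2}$, and no larger order can be guaranteed. For $(d,w)$-regular graphs with $d\geq3$ and $w>\ee^d$, superlogarithmic distance and girth six determine the threshold up to an absolute constant factor. In both cases the lower bound is attained in polynomial time.

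Three questions remain open: (i)~does the exponent $3/2$ hold with a constant that is independent of the variable degree, (ii)~can these noise rates be reached in nearly linear time, and (iii)~can they be reached by a decoder that also provides an ML-certificate?

\end{document}
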